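# Stabilizing Nested Transport, MAC and Power Control Loops in CDMA Fluid Networks with a Holding Time Independent of Layout and Propagation Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a modular, distributed algorithm under which end-to-end flow control, MAC rate assignment and power control converge together in a multi-cell CDMA network. We use a fluid model with fixed channel gains, instantaneous over-the-air signaling, FIFO wired links, paced sources with fixed windows, and a first-order power loop with time constant $1/\kappa$. Each MAC queue holds its traffic for a mean time $T$, and only the backlog beyond that amount drives the transmit power. Let $K$ be the rise-over-thermal limit. We prove that if $\kappa T>2(K+3)$, then rates and powers converge globally for every layout, every routing and all propagation delays. The limit maximizes a delay-adjusted proportional fair utility, with an arbitrarily small barrier term, over the exact nonconvex feasibility region. The interference and decodability constraints hold at all times. Conversely, if $\kappa T\le (K+3)/8$, the same algorithm is unstable in a network with one sector and two mobiles. The holding time that the algorithm needs in order to be stable in every network is thus determined within a factor of 16.

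## I. INTRODUCTION

An elastic flow in a CDMA data network is governed by three feedback loops. The transport layer reacts to congestion along the route, the MAC layer selects the rate sent over the air, and power control moves the transmit power toward the level that this rate requires. The loops are built separately and run at different speeds. Moreover, the outer loop closes through a wired network whose delays are unknown to the designer of the other two.

Price and Javidi [1] proposed to keep the transport and MAC layers in separate modules and to coordinate them through a MAC queue. Their analysis assumes perfect power control, no propagation delay and small step sizes. In their simulations with imperfect power control, the modular design was more robust than a merged one but had longer queues. They suggested that robustness is paid for in delay, and identified the stability of the three nested loops as the main question left open.

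We answer this question for a new algorithm with the same modular structure. Its MAC layer never drains a backlog $B$ faster than $B/T$, and we call $T$ the *holding time*. Our main result is that the single inequality

$$\kappa T>2(K+3)$$

guarantees global convergence. Here $\kappa$ is the speed of the power loop and $K$ is the rise-over-thermal limit. The number of users, channel gains, routes, windows, source time constants and propagation delays do not appear. We also show that the algorithm can be unstable when $\kappa T\le(K+3)/8$. In particular, without a holding time no finite power loop speed makes it stable in every network.

These results concern a fluid model with fixed gains, fixed windows and instantaneous signaling between mobiles and bases. The queues are physical: each link receives only what the previous hop has served. The limit is the optimum of a delay-adjusted utility, and we show separately how to choose windows so as to approach the proportional fair optimum.

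Section II reviews earlier work and describes the model. Section III presents the algorithm and the convergence theorem. Section IV treats signaling and the choice of windows, and Section V gives the instability result. Section VI concludes. All proofs are in the appendices.

## II. BACKGROUND MATERIAL

### A. Previous and Related Work

Cross-layer rate control descends from the optimization view of congestion control [2]. Chiang [3] couples TCP to a gradient power update and proves convergence for sufficiently small step sizes, in a model where every link sees the source rates directly. Hande et al. [4] optimize over the exact uplink region with rise-over-thermal constraints, using an outer loop that sets targets for a faster power control loop. Möller et al. [5] study the stability of such a pair of rate and power loops. Neither [4] nor [5] includes a transport layer.

The closest work on the wireless side lets queues drive an iterative power update. Xi and Yeh [6] show that backpressure remains throughput optimal when the powers lag the queues, and Chen and Lau [7] analyze the resulting delay under time-varying channels. Our base signal is, apart from a barrier term, the message used in [3] and [6]. The networks in [6] and [7] are open, so a fluctuation in service does not return later as a fluctuation in arrivals. Under flow control it does return, and Section V shows that a lag can then cause instability.

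Our treatment of the queues uses the entropy method. The FIFO entropy is due to Bramson [8], and the entropy of a proportional fair scheduler to Massoulié [9]. Bramson, D'Auria and Walton [10] combine them for open networks. Anselmi, D'Auria and Walton [11] prove convergence for closed processor-sharing networks without propagation delays. In these works service is allocated instantaneously from the current queues. We combine the entropies as storage functions, in the sense of Willems [12] and of Wen and Arcak [13].

What is new here is a storage function for a scheduler that is *not* at its optimum: a distributed, nonlinear power loop on an arbitrary interference channel. The key step is Proposition 1, an inequality whose constant depends on the channel only through $K$. The idea that a buffer can offset an actuator lag is familiar from time headways in vehicle following [14], and our instability example has the same mechanism as a traffic wave on a ring road [15].

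### B. Network Setting and CDMA Interference Model

There are $M$ sources $i$, $J$ wired links $j$ with capacities $C_j>0$, $N$ wireless links $k$, and $L$ sectors $l$. Wireless link $k$ carries the traffic of one source $i(k)$ and is received at sector $b(k)$. We set $\psi_{ij}=1$ if source $i$ uses wired link $j$, and $\psi_{ij}=0$ otherwise.

The traffic of source $i$ crosses a fixed, nonempty sequence of distinct links and returns to the source as acknowledgments. Consecutive stations on this loop are joined by constant delay lines. The line leaving the source may have zero delay, and the others have positive delay. The delays around the loop add up to $d_i$. In the setting of [1] only the first hop can be wireless, but we do not need this restriction.

Let $P_k$ be the power of wireless link $k$. Let $g_{kl}\ge0$ be its gain to sector $l$, divided by the thermal noise power, with $g_{kb(k)}>0$. The rise over thermal (ROT) at sector $l$ and the noise plus interference seen by link $k$ are

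$$z_l=\sum_k g_{kl}P_k,\qquad I_k=1+z_{b(k)}-g_{kb(k)}P_k .$$

With chip bandwidth $W$ and $E_b/N_t$ target $\gamma$, a MAC rate $\alpha_k$ is decodable when

$$\alpha_k\le c_k(P):=\frac W\gamma\,\frac{g_{kb(k)}P_k}{I_k}.$$

We fix an ROT limit $K>0$ and write $\mathcal P=\{P>0: z_l(P)<K\text{ for all }l\}$.

### C. Cross-Layer Optimal Rate Assignments

**Definition 1:** A pair $(x,P)$ of positive rate and power vectors is *feasible* if

C1. $\sum_i\psi_{ij}x_i\le C_j$ for all $j$,

C2. $z_l(P)\le K$ for all $l$,

C3. $x_{i(k)}\le c_k(P)$ for all $k$.

These are the exact interference constraints, for which [1] substitutes a smaller region of linear type. The set of feasible rates is in general not convex. A rate cap, such as the bound $W/4$ in [1], can be imposed on the limiting rates by adding a private wired link to the route.

Each source has a window $w_i>0$ and a pacing time constant $\tau_i>0$. Its base round-trip time is

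$$\theta_i=\tau_i+d_i+T\,|\{k:i(k)=i\}| .$$

For any $\eta>0$ we consider the following problem.

**P.** Among feasible pairs with $P\in\mathcal P$, maximize

$$\sum_i\big(w_i\log x_i-\theta_ix_i\big)+\eta\sum_l\log\big(K-z_l(P)\big).$$

The first sum is the usual equilibrium objective of window flow control [16], [17]. The second is a barrier for C2.

As functions of $\log P$, each $\log c_k$ is concave and each $z_l$ is convex. The barrier is strictly concave, because every link is heard by its own sector. Problem P is therefore a strictly concave program in $(\log x,\log P)$. Its objective tends to $-\infty$ if some $x_i$ tends to $0$ or $\infty$, or if some $z_l$ tends to $K$. Also, $P_k\to0$ forces $x_{i(k)}\to0$. Hence Problem P has a unique solution $(x^*,P^*)$.

## III. DISTRIBUTED ALGORITHM FOR MODULAR RATE AND POWER ASSIGNMENTS

The algorithm has five parts, which run simultaneously.

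**Transport Layer Source Algorithm**

Source $i$ keeps the unused part $n_i$ of its window in a token bucket. If acknowledgments return at rate $\check x_i$, then

$$x_i=n_i/\tau_i,\qquad \dot n_i=\check x_i-x_i. \tag{1}$$

**Link Algorithm**

Wired link $j$ is a FIFO queue with backlog $Q_j$. Let $a_{ij}$ and $o_{ij}$ be the arrival and departure rates of source $i$, and let $A_j=\sum_ia_{ij}$. Then $\dot Q_j=A_j-C_j$ when $Q_j>0$, and $\dot Q_j=[A_j-C_j]^+$ when $Q_j=0$. Fluid arriving at time $t$ leaves at time $\varphi_j(t)$, so

$$\varphi_j(t)=t+\frac{Q_j(t)}{C_j},\qquad \int_{\varphi_j(0)}^{\varphi_j(t)}o_{ij}=\int_0^ta_{ij}. \tag{2}$$

**MAC Layer Algorithm**

Wireless link $k$ has backlog $B_k$ and arrival rate $a_k$. It sets

$$\alpha_k=\min\{c_k(P),\,B_k/T\},\qquad \dot B_k=a_k-\alpha_k,\qquad \nu_k=B_k-T\alpha_k. \tag{3}$$

The *excess backlog* $\nu_k=[B_k-Tc_k]^+$ is the only quantity passed down to power control.

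**Base Algorithm**

Sector $l$ broadcasts the signal

$$\mu_l=\sum_{k:\,b(k)=l}\frac{\nu_k}{I_k}+\frac{\eta}{K-z_l}. \tag{4}$$

**Power Control Algorithm**

Link $k$ forms a price per unit of power and adjusts its power at speed $\kappa_k>0$:

$$p_k=\sum_lg_{kl}\mu_l-\frac{g_{kb(k)}\nu_k}{I_k},\qquad \dot P_k=\kappa_k\Big(\frac{\nu_k}{p_k}-P_k\Big). \tag{5}$$

We call $e_k=p_kP_k$ the *interference charge* of link $k$. Eqn (5) is the continuous-time Foschini–Miljanic loop [18], with its target set to the SINR needed for the rate $c_k\nu_k/e_k$.

An initial state is *admissible* if $P(0)\in\mathcal P$, all $n_i(0)$ and $B_k(0)$ are positive, and the fluid of source $i$ in its bucket, queues and delay lines totals $w_i$. The delay lines may hold arbitrary bounded, measurable, nonnegative rate histories. The initial content of wired link $j$ is given by arbitrary measurable rates $o_{ij}\ge0$ on $[0,\varphi_j(0)]$ with sum $C_j$. The positivity requirement is mild, since a bucket or MAC queue stays nonempty once fluid has reached it.

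Write $D(a\|b)=a\log(a/b)-a+b$. The following theorem is proved in Appendices I and II.

**Theorem 1:** *Suppose that $\kappa_k\ge\kappa$ for all $k$ and*

$$\kappa T>2(K+3). \tag{6}$$

*Take any network as in Section II, any positive $w_i$, $\tau_i$ and $\eta$, and any admissible initial state. Then Eqns (1)–(5) have a unique solution for $t\ge0$, and:*

*(a) $z_l<K$ and $\alpha_k\le c_k$ at all times;*

*(b) $x(t)\to x^*$, $\alpha_k(t)\to x^*_{i(k)}$ and $P(t)\to P^*$, where $(x^*,P^*)$ solves Problem P;*

*(c) $\sum_i\tau_iD(x_i(t)\|x_i^*)\le V(0)$ for all $t$, where $V$ is the functional of the state given in Definition 3, which vanishes at equilibrium.*

The idea of the proof is as follows. Measure a rate $a$ on the loop of source $i$ by the entropy $D(a\|x_i^*)$. Sources, delay lines and FIFO links can store or destroy this entropy, but cannot create it. A lagging scheduler can create it, at a rate set by its distance from the ideal schedule. Under (6), the motion of the powers toward that schedule destroys more entropy than the lag creates.

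The ROT limit makes this comparison uniform over layouts. It ensures that thermal noise is at least a fraction $1/(1+K)$ of the noise plus interference at every receiver.

## IV. PRACTICAL DISTRIBUTED IMPLEMENTATION

### A. Signaling Mechanisms

Each mobile reports $\nu_k$ to its own sector and learns $I_k$ and $c_k$ from it. Each sector measures its ROT. If channels are reciprocal and sector $l$ sends a pilot with power proportional to $\mu_l$, then $\sum_lg_{kl}\mu_l$ is proportional to the total pilot power received by mobile $k$. This is the pricing pilot of [1].

The wired links compute no prices, and the transport layer sees only acknowledgments. Condition (6) involves only parameters of the radio system. It can therefore be met once, with no knowledge of the wired network or the traffic.

### B. Choice of Windows

Problem P differs from the proportional fair problem through the terms $\theta_ix_i$ and the barrier. The effect of the former can be removed by the window update of FAST TCP [19], applied each time the rates have settled. Fix a target backlog $m>0$ and a positive vector $x^{(0)}$. For $n\ge1$, let $x^{(n)}$ be the rate vector that solves Problem P with windows

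$$w_i=m+\theta_ix_i^{(n-1)} .$$

Under (6), Theorem 1 shows that the network converges to $x^{(n)}$ when it uses these windows.

**Corollary 1:** *For every feasible pair $(x^\circ,P^\circ)$, and in particular for a proportional fair one,*

$$\frac1n\sum_{h=1}^n\sum_i\log x_i^{(h)}\ \ge\ \sum_i\log x_i^\circ-\frac{\eta L}{m}-\frac1{nm}\sum_i\theta_iD\big(x_i^{(0)}\|x_i^\circ\big).$$

**Proof:** See Appendix III.

Since $\eta$ does not appear in (6), the residual loss $\eta L/m$ can be made arbitrarily small at the same holding time. Corollary 1 concerns successive equilibria. It does not cover windows that change during a transient.

## V. ROBUSTNESS AND DELAY

In equilibrium a packet waits $T+\nu_k/\alpha_k$ in the MAC queue, so the holding time is a real cost. The next theorem shows that it cannot be reduced by more than a constant factor. We include $T=0$, for which (3) is read as $\alpha_k=c_k$ and $\nu_k=B_k$ whenever $B_k>0$.

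**Theorem 2:** *Let $K>0$, $\kappa>0$ and $T\ge0$ satisfy*

$$\kappa T<\frac{(K+2)^2}{8(K+1)}, \tag{7}$$

*which holds whenever $\kappa T\le(K+3)/8$. Consider one sector with two identical mobiles, $\kappa_1=\kappa_2=\kappa$, and no wired links. There are values of $\eta$ and of $\tau_1=\tau_2$ with the following property. For every sufficiently large propagation delay, there are windows for which the equilibrium of Eqns (1)–(5) at the solution to Problem P is unstable.*

**Proof:** See Appendix IV.

**Impact of the Holding Time**

Let $T^*$ be the infimum of the holding times for which the algorithm is stable and globally convergent in every network with ROT limit $K$ and power loop speeds at least $\kappa$. Theorems 1 and 2 give

$$\frac{K+3}{8\kappa}\ \le\ T^*\ \le\ \frac{2(K+3)}{\kappa}.$$

For this algorithm, the trade-off suggested in [1] is therefore real. The required delay grows linearly with the lag of the power loop and with the ROT limit, and it does not grow with the size of the network. For $K=4$, roughly the 6 dB limit used in [1], any holding time above 14 power loop time constants suffices.

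**Impact of Multiple Time Scales**

The case $T=0$ is the natural design in which the MAC always sends at the supported rate and the whole backlog weights the power update. By Theorem 2, this design fails in some network for every finite $\kappa$. The failure occurs for arbitrarily long round-trip times. Making power control much faster than the transport loop is thus not sufficient for stability: its speed must be compared with the response time of the MAC queue.

The proof uses only the linearization of (5). It applies equally to any law $\frac{d}{dt}\log P_k=\Psi(\nu_k/e_k)$ with $\Psi$ smooth, $\Psi(1)=0$ and $\Psi'(1)=\kappa$.

## VI. CONCLUSIONS AND FUTURE WORK

We have given a modular algorithm whose transport, MAC and power loops converge globally in a fluid model with physical queues and arbitrary propagation delays. The only tuning condition relates the MAC holding time to the speed of power control and the ROT limit. For this algorithm the condition is tight within a factor of 16.

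Several questions remain. Our power loop runs in continuous time, has no slew limit, and sees the base signals without delay. A slotted version with up/down commands needs a separate analysis, particularly for small $\eta$, where the barrier is steep. Fading channels and continuously adapted windows are also not covered. Finally, Theorem 2 concerns one family of power laws, and we do not know whether a different distributed law can avoid the dependence on $K$.

## APPENDIX I: THE COST OF A LAGGING POWER LOOP

Throughout this appendix $B>0$ and $P\in\mathcal P$. Define the interference shares

$$\pi_{k0}=\frac1{I_k},\qquad \pi_{kk}=0,\qquad \pi_{km}=\frac{g_{mb(k)}P_m}{I_k}\quad(m\ne 0,k),$$

so that $\sum_{m\ge0}\pi_{km}=1$. Sums over $m$ exclude $m=0$ unless indicated. By (4) and (5),

$$e_m=\sum_k\nu_k\pi_{km}+\beta_m,\qquad \beta_m:=\eta\sum_l\frac{g_{ml}P_m}{K-z_l}>0. \tag{8}$$

**Definition 2:** Let

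$$\Phi(B,P)=\sum_k\ \max_{0<\alpha\le c_k(P)}\big(B_k\log\alpha-T\alpha\big)+\eta\sum_l\log(K-z_l(P)),$$

and let $\hat\Phi(B)=\max_{P\in\mathcal P}\Phi(B,P)$.

**Fact 1:** The inner maximum is attained at the rate $\alpha_k$ of (3). The function $\Phi$ is continuously differentiable, with

$$\frac{\partial\Phi}{\partial B_k}=\log\alpha_k,\qquad \frac{\partial\Phi}{\partial\log P_k}=\nu_k-e_k .$$

It has a unique maximizer $\hat P=\hat P(B)$. If hats denote quantities evaluated at $(B,\hat P)$, then $\hat\nu_k=\hat e_k$, and $\hat\Phi$ is continuously differentiable with $\partial\hat\Phi/\partial B_k=\log\hat\alpha_k$.

**Proof:** The $k$th inner maximum has derivative $\log\alpha_k$ in $B_k$ and derivative $[B_k-Tc_k]^+=\nu_k$ in $\log c_k$. The chain rule and (8) give the two formulas. This maximum is concave and nondecreasing in $\log c_k$, so $\Phi$ is strictly concave in $\log P$. Moreover $\Phi\to-\infty$ at the boundary of $\mathcal P$, locally uniformly in $B$. The maximizer thus exists, is unique and stationary, and stays in a compact set as $B$ varies locally. The last claim is Danskin's envelope theorem [20]. ∎

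We compare $P$ with $\hat P$ using the test function

$$f(r)=\sqrt r-\frac1{\sqrt r},\qquad R(r,s)=f(s)+f'(s)(r-s)-f(r).$$

The function $f$ is concave, so $R\ge0$, and $rf(r)$ is convex. Also $f(1)=0$, $f(r)+R(r,1)=r-1$, and $f(r)\ge1-1/r$.

**Lemma 1:** Let $u\ge0$, $r>0$, $I,\hat I\in[1,1+K]$ and $s=\hat I/I$. Then

$$(u-1)f(r)\le R(r,s)+\frac{R(1,s)}{I}+\frac{K+3}2(u-1)^2 .$$

**Proof:** Write $s=y^2$ and $r=y^2v^2$ with $y,v>0$. Direct substitution gives

$$(u-1)f(r)-R(r,s)=(u-1)f(s)+y\Big[u(v-1)-\frac{v^2-1}2\Big]+\frac1y\Big[u\Big(1-\frac1v\Big)-\frac{v^2-1}2\Big].$$

The first bracket equals $\frac12[(u-1)^2-(u-v)^2]$. The second is no larger than the first, because $u\ge0$ and $1-1/v\le v-1$. Both are therefore at most $(u-1)^2/2$.

Next, $R(1,s)=f(s)^2/(2y)$, so

$$(u-1)f(s)\le\frac{R(1,s)}I+\frac{yI}2(u-1)^2 .$$

It remains to show that $yI+y+1/y\le K+3$. This expression equals $(I\hat I)^{1/2}+(\hat I/I)^{1/2}+(I/\hat I)^{1/2}$, which is convex in $(\log I,\log\hat I)$. Its values at the corners of the square are $3$, $K+3$ and $2(1+K)^{1/2}+(1+K)^{-1/2}$. The last is at most $(K+2)+1$. ∎

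**Lemma 2:** If $r,s>0$ and $\rho$ lies between $1$ and $r/s$, then

$$(\rho-1)\big(f(r)-f(s)\big)\ \ge\ \rho^{5/4}-1-\tfrac54\log\rho .$$

**Proof:** We have

$$f(r)-f(s)=\big[(r/s)^{1/4}-(s/r)^{1/4}\big]\big[(rs)^{1/4}+(rs)^{-1/4}\big],$$

and the second factor is at least 2. With $y=\rho^{1/4}$, the left side of the claim is thus at least $2(y^4-1)(y-1/y)$. Subtracting the right side leaves

$$y^5-2y^3-2y+2/y+1+5\log y .$$

This function vanishes at $y=1$, and its derivative is

$$y^{-2}(y-1)\,(5y^5+5y^4-y^3-y^2-3y+2).$$

Since $5y^5-y^3\ge-y/4$ and $5y^4-y^2\ge2y^2-\frac12$, the last factor is at least $2y^2-\frac{13}4y+\frac32$, which is positive. The function is therefore minimized at $y=1$. ∎

**Proposition 1:** Let $\tilde\alpha_k=\hat\alpha_k^{5/4}\alpha_k^{-1/4}$ and $\chi^2=\sum_k(\nu_k-e_k)^2/e_k$. Then

$$\sum_kD(\alpha_k\|\tilde\alpha_k)\le\frac{K+3}{2T}\,\chi^2 .$$

**Proof:** Put $r_m=\hat P_m/P_m$, $r_0=1$ and $s_k=\hat I_k/I_k$. Then

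$$\sum_{m\ge0}\pi_{km}r_m=s_k,\qquad \hat\pi_{km}=\frac{\pi_{km}r_m}{s_k},\qquad \frac{\hat c_k}{c_k}=\frac{r_k}{s_k}. \tag{9}$$

We bound $X-Y$ from both sides, where

$$X=\sum_m(\nu_m-e_m)f(r_m),\qquad Y=\sum_k\nu_k\sum_{m\ge0}\pi_{km}R(r_m,s_k)+\sum_m\beta_mR(r_m,1).$$

*Upper bound.* Let $u_m=\nu_m/e_m$. By (8),

$$X=\sum_m\Big(\sum_k\nu_k\pi_{km}+\beta_m\Big)(u_m-1)f(r_m).$$

Apply Lemma 1 with $(I,\hat I)=(I_k,\hat I_k)$ to the term with weight $\nu_k\pi_{km}$. Apply it with $I=\hat I=1$ to the term with weight $\beta_m$. Since $\sum_{m\ge1}\pi_{km}\le1$, the terms $R(1,s_k)/I_k$ contribute at most $\sum_k\nu_k\pi_{k0}R(r_0,s_k)$, which is the $m=0$ part of $Y$. Hence

$$X-Y\le\frac{K+3}2\sum_me_m(u_m-1)^2=\frac{K+3}2\chi^2. \tag{10}$$

*Lower bound.* By the first identity in (9),

$$\sum_{m\ge0}\pi_{km}\big[f(r_m)+R(r_m,s_k)\big]=f(s_k).$$

Using (8), $f(r_0)=0$ and $f(r)+R(r,1)=r-1$, we obtain

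$$X-Y=\sum_k\nu_k\big[f(r_k)-f(s_k)\big]-\sum_m\beta_m(r_m-1). \tag{11}$$

Jensen's inequality for $rf(r)$, together with (9), gives $\sum_m\hat\pi_{km}f(r_m)\ge f(s_k)$. Multiply $\hat\nu_m=\hat e_m$ by $f(r_m)$, sum over $m$, and use (8) at $\hat P$. This yields

$$\begin{aligned}\sum_k\hat\nu_k\big[f(r_k)-f(s_k)\big]&\ \ge\ \sum_m\hat\beta_mf(r_m)\ \ge\ \sum_m\hat\beta_m\Big(1-\frac1{r_m}\Big)\\&=\ \eta\sum_l\frac{\hat z_l-z_l}{K-\hat z_l}\ \ge\ \eta\sum_l\frac{\hat z_l-z_l}{K-z_l}\ =\ \sum_m\beta_m(r_m-1).\end{aligned}$$

Substituting in (11),

$$X-Y\ge\sum_k(\nu_k-\hat\nu_k)\big[f(r_k)-f(s_k)\big]. \tag{12}$$

Let $\rho_k=\hat\alpha_k/\alpha_k$. By (3), $\nu_k-\hat\nu_k=T\alpha_k(\rho_k-1)$, and $\rho_k$ lies between $1$ and $\hat c_k/c_k=r_k/s_k$. By Lemma 2, the $k$th term in (12) is at least

$$T\alpha_k\big(\rho_k^{5/4}-1-\tfrac54\log\rho_k\big)=T\,D(\alpha_k\|\tilde\alpha_k).$$

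Comparing with (10) proves the proposition. ∎

## APPENDIX II: SUPPORTING DEFINITIONS AND LEMMAS FOR THEOREM 1

**Fact 2:** A feasible pair $(x,P)$ with $P\in\mathcal P$ solves Problem P if there are $q_j\ge0$ and $\nu_k\ge0$, vanishing wherever C1 and C3 respectively are slack, such that

$$w_i=x_i\Big(\theta_i+\sum_j\psi_{ij}q_j\Big)+\sum_{k:\,i(k)=i}\nu_k\quad\text{for all }i, \tag{13}$$

and $\nu_k=e_k$ for all $k$, with $e_k$ given by (8). These are the Karush–Kuhn–Tucker conditions of the concave program in $(\log x,\log P)$, with C3 written as $\log x_{i(k)}\le\log c_k$.

**Lemma 3:** From every admissible initial state, Eqns (1)–(5) have a unique solution for all $t\ge0$. All rates, powers and backlogs are bounded. The variables $n_i$, $B_k$ and $P_k$ remain positive, and $\sup_tz_l(t)<K$.

**Proof:** Proceed in steps whose length is the smallest positive line delay. During one step, the outputs of all lines with positive delay are already known. Solving (1) then determines the inputs to all links. The wired outputs are given by (2). Eqns (3)–(5) form an ordinary differential equation with bounded measurable input. Its right side is locally Lipschitz, because $p_k\ge\eta g_{kb(k)}/K$.

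The fluid of each source is conserved, so the total content of all buckets and queues is at most $\bar w=\sum_iw_i$. Thus $x_i\le\bar w/\tau_i$, $\alpha_k\le\bar w/T$ and $o_{ij}\le C_j$. Positivity follows from $\dot n_i\ge-n_i/\tau_i$, $\dot B_k\ge-B_k/T$ and $\dot P_k\ge-\kappa_kP_k$. Finally, $p_k\ge\eta g_{kl}/(K-z_l)$ for every $l$, so

$$\dot z_l\le\big(\max_k\kappa_k\big)\frac{\bar w}{\eta}(K-z_l)-\kappa z_l .$$

The right side is negative in a fixed neighborhood of $z_l=K$. Hence $z_l$ stays bounded away from $K$, the powers are bounded, and the solution continues for all time. ∎

**Definition 3:** Let $H_i(a)=D(a\|x_i^*)$. The functional $V$ is the sum of the following terms.

1. For each source, $\tau_iH_i(x_i(t))$.
2. For each delay line on loop $i$, with delay $d$ and input $a$, the integral $\int_{t-d}^tH_i(a)$.
3. For each wired link, $\int_t^{\varphi_j(t)}\sum_io_{ij}\log(o_{ij}/x_i^*)$.
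4. For the wireless links together,

$$\tfrac54\hat\Phi(B)-\tfrac14\Phi(B,P)-\sum_k\big(B_k\log x^*_{i(k)}-Tx^*_{i(k)}\big)-\eta\sum_l\log(K-z_l(P^*)).$$

Every term is nonnegative. For the third this is the log-sum inequality, since $\sum_io_{ij}=C_j\ge\sum_i\psi_{ij}x_i^*$ on $[t,\varphi_j(t)]$. For the fourth, use $\hat\Phi(B)\ge\Phi(B,P)$, then $\hat\Phi(B)\ge\Phi(B,P^*)$ and $x^*_{i(k)}\le c_k(P^*)$.

At an equilibrium with rates $x^*$ and powers $P^*$ we have $\nu=e$, so $P^*=\hat P(B)$. All four terms then vanish.

**Lemma 4:** Under (6), $V$ is nonincreasing, and the functions $\dot n_i$, $\dot Q_j$, $\dot B_k$, $\dot P_k$ and $\nu_k-e_k$ belong to $L^2(0,\infty)$.

**Proof:** Each term of $V$ is locally absolutely continuous in $t$. We differentiate almost everywhere, using the identity

$$(a-b)\log(b/x_i^*)=H_i(a)-H_i(b)-D(a\|b). \tag{14}$$

*Sources.* By (1) and (14), the derivative is $H_i(\check x_i)-H_i(x_i)-D(\check x_i\|x_i)$.

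*Delay lines.* The derivative is $H_i(\text{input})-H_i(\text{output})$.

*Wired links.* By (2), $o_{ij}(\varphi_j)\dot\varphi_j=a_{ij}$. Changing variables in the integral shows that the derivative is

$$\sum_ia_{ij}\log\frac{a_{ij}}{\dot\varphi_jx_i^*}-\sum_io_{ij}\log\frac{o_{ij}}{x_i^*}=\sum_i\big[H_i(a_{ij})-H_i(o_{ij})\big]+\dot Q_j-A_j\log\dot\varphi_j .$$

Here the sums run over the sources using link $j$, and terms with a zero rate are zero. When $Q_j>0$ we have $A_j=C_j\dot\varphi_j$ and $\dot Q_j=C_j(\dot\varphi_j-1)$. Almost everywhere on $\{Q_j=0\}$ we have $\dot Q_j=0$ and $\dot\varphi_j=1$. In both cases the last two terms sum to $-C_jD(\dot\varphi_j\|1)$.

*Wireless links.* By (5), $\frac d{dt}\log P_k=\kappa_k(\nu_k-e_k)/e_k$. By Fact 1, the derivative is

$$\sum_k(a_k-\alpha_k)\log\frac{\tilde\alpha_k}{x^*_{i(k)}}-\frac14\sum_k\kappa_k\frac{(\nu_k-e_k)^2}{e_k}.$$

Apply (14) with $b=\tilde\alpha_k$, once for $a=a_k$ and once for $a=\alpha_k$. The first sum becomes

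$$\sum_k\big[H_{i(k)}(a_k)-H_{i(k)}(\alpha_k)-D(a_k\|\tilde\alpha_k)+D(\alpha_k\|\tilde\alpha_k)\big].$$

Now add all the derivatives. The output of each element is the input of the next one on the same loop, so the $H_i$ terms cancel. Proposition 1 gives

$$\dot V\le-\sum_iD(\check x_i\|x_i)-\sum_jC_jD(\dot\varphi_j\|1)-\sum_kD(a_k\|\tilde\alpha_k)-\Big(\frac\kappa4-\frac{K+3}{2T}\Big)\chi^2 .$$

The last coefficient is positive by (6). Since $V\ge0$, each term on the right is integrable over $(0,\infty)$. By Proposition 1, so is $D(\alpha_k\|\tilde\alpha_k)$.

Recall that $D(a\|b)\ge(\sqrt a-\sqrt b)^2$. It follows that $\sqrt{\check x_i}-\sqrt{x_i}$ and $\sqrt{\dot\varphi_j}-1$ are in $L^2$. So is $\sqrt{a_k}-\sqrt{\alpha_k}$, by the triangle inequality through $\sqrt{\tilde\alpha_k}$. The functions $\check x_i$, $x_i$, $\dot\varphi_j$, $a_k$ and $\alpha_k$ are bounded, so $\dot n_i$, $\dot Q_j$ and $\dot B_k$ are in $L^2$.

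Finally, $e_k$ is bounded above and $p_k$ is bounded away from zero by Lemma 3. Hence $\nu_k-e_k$ and $\dot P_k=\kappa_k(\nu_k-e_k)/p_k$ are in $L^2$. ∎

**Lemma 5:** Under (6), $x(t)\to x^*$, $\alpha_k(t)\to x^*_{i(k)}$ and $P(t)\to P^*$.

**Proof:** Take any sequence $t_h\to\infty$. By Lemma 3 we may pass to a subsequence along which $(n,Q,B,P)(t_h)$ converges. Denote the limits by bars, and put $q_j=\bar Q_j/C_j$. Note that $z_l(\bar P)<K$.

By Lemma 4 and the Cauchy–Schwarz inequality, $(n,Q,B,P)(t_h+u)$ converges to the same limit, uniformly for $u$ in bounded sets. The quantities $x$, $c$, $\alpha$, $\nu$ and $e$ are continuous functions of these variables, even where some coordinates vanish. They therefore converge in the same sense. Since $\nu_k-e_k\in L^2$, we have $\bar\nu_k=\bar e_k$.

Call a point of loop $i$ *settled* if, for all $u<u'$, the amount of fluid of source $i$ passing it during $[t_h+u,t_h+u']$ tends to $\bar x_i(u'-u)$. The output of the source is settled. The property passes through a delay line, and it passes through a MAC queue because $B_k$ is asymptotically constant.

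It also passes through a wired link. The fluid entering during $[t_h+u,t_h+u']$ leaves during an interval whose endpoints are $t_h+u+q_j+o(1)$ and $t_h+u'+q_j+o(1)$, and the departure rate is bounded by $C_j$. By induction along the loop, every point is settled.

Consequently $\bar x_{i(k)}=\bar\alpha_k\le\bar c_k$, with equality if $\bar\nu_k>0$. Likewise $\sum_i\psi_{ij}\bar x_i\le C_j$, with equality if $q_j>0$. In the limit, the fluid of source $i$ is distributed as follows:

- its bucket holds $\tau_i\bar x_i$;
- its delay lines hold $d_i\bar x_i$;
- each wired link $j$ on its route holds $q_j\bar x_i$, the limit of the amount leaving during $[t_h,\varphi_j(t_h)]$;
- each MAC queue $k$ on its route holds $T\bar x_i+\bar\nu_k$.

These amounts sum to $w_i$, which is Eqn (13).

Suppose that $\bar x_i=0$. Then (13) gives $\bar\nu_k>0$ for some link $k$ of source $i$. For this link $\bar c_k=\bar x_i=0$, so $\bar P_k=0$ and $\bar e_k=0$. This contradicts $\bar\nu_k=\bar e_k$. Hence $\bar x>0$, and then $\bar P>0$ because $\bar c_k\ge\bar x_{i(k)}$.

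Fact 2 now shows that $(\bar x,\bar P)=(x^*,P^*)$. The original sequence was arbitrary, so the lemma follows. ∎

Part (a) of Theorem 1 follows from Lemma 3 and Eqn (3), and part (b) is Lemma 5. Part (c) follows from Lemma 4 and the nonnegativity of the terms in Definition 3.

## APPENDIX III: PROOF OF COROLLARY 1

Let $(x,P)$ be the solution to Problem P at stage $h$, and let $x'=x^{(h-1)}$. Consider the segment from $(x,P)$ to $(x^\circ,P^\circ)$ in logarithmic coordinates. By convexity it is feasible, and its powers lie in $\mathcal P$ except possibly at the far end. The derivative of the objective along it at $(x,P)$ is therefore nonpositive.

The derivative of $z_l$ in this direction is at most $z_l(P^\circ)-z_l(P)\le K-z_l(P)$. Hence

$$\sum_i(m+\theta_ix_i'-\theta_ix_i)\log(x_i^\circ/x_i)\le\eta L .$$

We now use the standard proximal-point estimate. By (14), with $x^\circ$ in place of $x^*$,

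$$m\sum_i\log\frac{x_i^\circ}{x_i}\le\eta L+\sum_i\theta_i\big[D(x_i'\|x_i^\circ)-D(x_i\|x_i^\circ)\big].$$

Summing over $h=1,\dots,n$ and dividing by $nm$ gives the result. ∎

## APPENDIX IV: PROOF OF THEOREM 2

Let both gains equal 1. Each source has pacing constant $\tau$ and feeds its MAC queue directly, and acknowledgments return after a delay $d$. For $0<P_0<K/2$, put

$$\zeta=\frac{P_0}{1+P_0},\qquad \xi=1-\zeta^2,\qquad x=\frac W\gamma\,\zeta .$$

As $P_0\to K/2$, the quantity $1/(2\xi)$ tends to the right side of (7). Fix $P_0$ with $2\kappa T\xi<1$, and set

$$E=\frac1{2\kappa\xi^2},\qquad \nu=Ex(1+\zeta)^2,\qquad \eta=\frac{\nu(K-2P_0)}{P_0(1+P_0)},\qquad w_1=w_2=\nu+(\tau+d+T)x .$$

**Fact 3:** The state with $P_k=P_0$, $B_k=Tx+\nu$ and all rates equal to $x$ is an equilibrium, since (8) gives $e_k=\nu\zeta+\nu(1-\zeta)=\nu$. By Fact 2 it solves Problem P.

Near this equilibrium $\alpha_k=c_k(P)$. Eliminating $n_i$ by conservation of the window leaves a smooth retarded functional differential equation for $(B,P)$.

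**Fact 4:** An equilibrium of a smooth retarded functional differential equation is unstable if its linearization has a characteristic root with positive real part [21].

**Lemma 6:** Every $s\ne0$ that satisfies

$$F(s):=(1+\tau s)\Big(1+(T+E\xi)s+\frac E\kappa s^2\Big)=e^{-sd} \tag{15}$$

is a characteristic root.

**Proof:** Consider perturbations proportional to $e^{st}$, with opposite signs for the two mobiles. Let $v$, $\delta\alpha$, $\delta\nu$, $\delta e$ and $\delta x$ be the amplitudes of $\log P_1$, $\alpha_1$, $\nu_1$, $e_1$ and $x_1$. The ROT $z=P_1+P_2$ is unchanged to first order. From

$$\alpha_1=\frac W\gamma\frac{P_1}{1+P_2},\qquad e_1=\frac{\nu_2P_1}{1+P_1}+\frac{\eta P_1}{K-z},$$

we find $\delta\alpha=x(1+\zeta)v$ and $\delta e=-\zeta\,\delta\nu+\nu\xi v$.

Eqn (5) becomes $sv=\kappa(\delta\nu-\delta e)/\nu$, which is equivalent to $\delta\nu=E(\xi+s/\kappa)\,\delta\alpha$. Eqns (3) and (1) become

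$$s(T\delta\alpha+\delta\nu)=\delta x-\delta\alpha,\qquad (1+\tau s)\,\delta x=e^{-sd}\delta\alpha .$$

These equations have a solution with $v\neq0$ when (15) holds. The perturbation of each window is constant in time and proportional to $e^{st}$. It is therefore zero for $s\ne0$, as required. ∎

**Lemma 7:** If $\tau>0$ is small enough, then (15) has a root with positive real part for every sufficiently large $d$.

**Proof:** Write $j=\sqrt{-1}$. For real $\omega$,

$$|F(j\omega)|^2=1+\big[\tau^2+(T+E\xi)^2-2E/\kappa\big]\omega^2+O(\omega^4).$$

We have $T+E\xi<1/(\kappa\xi)$ and $2E/\kappa=1/(\kappa\xi)^2$, so the bracket is negative for small $\tau$. Fix such a $\tau$. There are then $\omega_0>0$ and a closed disc $U$ centered at $j\omega_0$ on which $0<|F|<1$. Neither depends on $d$. Choose an analytic branch of $\log F$ on $U$.

Let $n$ be an integer nearest to $\omega_0d/(2\pi)$. For large $d$, the map

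$$s\mapsto\frac{2\pi jn-\log F(s)}{d}$$

is a contraction of $U$ into itself. Its fixed point satisfies (15), and its real part is $-d^{-1}\log|F(s)|>0$. ∎

Theorem 2 follows from Facts 3 and 4 together with Lemmas 6 and 7.
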